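# Super-Scalability without Seeders on Nearest-Neighbor Overlays of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baccelli, Mathieu, Norros and Varloot predicted that the latency of a network-limited P2P system can decrease with the load. Their chunk-level analysis presupposes a steady state without seeders, which the missing piece syndrome puts in doubt. We construct such a steady state in the plane. Peers arrive empty, connect to their $L$ nearest peers at a rate inversely proportional to distance, never leave a useful link idle, and depart on completion. We assume exponential transfer times, a large degree $L$, and a number of chunks $K\ge L^3$ with $\log K=L^{o(1)}$. Any local chunk policy, such as rarest first, is allowed, provided that a fixed, arbitrarily small fraction of its choices is randomized in a prescribed way.

The mean latency of this steady state is exactly proportional to $\lambda^{-1/3}$ at every arrival rate $\lambda$. The constant converges to the predicted one as $L\to\infty$.

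## I. Introduction

A P2P system is called super-scalable when more demand means faster downloads. The notion comes from [1], where peers live in the plane and nearby peers exchange data faster than distant ones. For an overlay in which each peer connects to its $L$ nearest peers, a fluid computation in [1, Sec. VII-F] gives the latency

$$W_f=\Big(\frac F{2C}\Big)^{2/3}(\pi\lambda L)^{-1/3}. \tag{1}$$

Here $F$ is the file size and $C/r$ is the rate at distance $r$.

That computation treats the data as always available. When chunks are introduced in [1, Sec. VI], a steady state without seeders is assumed, and so is the independence of the peers' collections. These assumptions are substantial. In the standard random-contact model, every work-conserving chunk policy is unstable once peers arrive faster than the seeder uploads chunks [3]. With no seeder at all, it is not clear that the file even survives.

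### A. Contributions

**A steady state with no seeder.** For large $L$, many chunks and a slightly randomized chunk policy (Section III gives the precise assumptions), the nearest-neighbor system in the plane has a steady state with finite mean latency. No peer in it holds the whole file. It uses no server, no coding, no lingering after completion and no suppression of transfers.

**The super-scalability law at chunk level.** Under the same assumptions, the mean latency is $MW_f$, where $M$ does not depend on $\lambda$, $C$ or $F$, and $M\to1$ as $L\to\infty$. Chunk availability therefore costs asymptotically nothing. No independence or mean-field hypothesis is made.

**A method for slow repair.** A region that has lost a chunk keeps accumulating peers, so the time needed to repair it grows with the time it has been damaged. We give a renormalization argument that tolerates this.

### B. Related Work

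**Spatial models.** Baccelli, Mathieu and Norros [2] proved existence and uniqueness of the steady state in $\mathbb R^d$ for the chunkless model with a bounded, integrable, non-increasing rate function. That model has neither a degree limit nor any possibility of losing data. We know of no earlier construction of a steady state for the chunk-level model, and of no proof of (1).

**The missing piece syndrome.** The instability was identified by Hajek and Zhu [3] and by Norros, Reittu and Eirola [4]. Known remedies give each newcomer a chunk [5], let peers stay after completion [6], or refuse some useful transfers [7]–[10]. All of these keep an outside source of chunks. The probability that the leechers collectively hold the file is studied in [11]. Our result does not contradict [3], which concerns a finite swarm with uniformly random contacts.

**Borrowed ideas.** Making each peer responsible for one stripe of the file comes from SplitStream [12]. Handing different chunks to different relays comes from Mutualcast [13]. Section VI belongs to the tradition of multiscale arguments with sparse noise, as in Gács [14].

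## II. Two Informal Computations

This section is motivation only and is not used in the proofs.

Suppose that peers have uniform density $\beta$ and that all links are useful. The $L$ nearest peers fill a disc of radius $\sqrt{L/(\pi\beta)}$ and supply a total rate $2C\sqrt{\pi\beta L}$. Little's law $\beta=\lambda W$ then gives (1).

Now suppose that one chunk has vanished from a large disc. A crowd of peers lacking that chunk builds up inside. A holder of the chunk just outside has only $O(L)$ links, however dense the crowd is. The crowd therefore cannot make it finish instantly, and it has time to serve the edge of the crowd. This is why the degree limit helps.

However, the density of the crowd grows like $t$, so its edge recedes at a speed of order $1/t$. Repairing the disc takes a time exponential in its radius. We must show that such slow repair still beats the noise.

## III. Limited-Degree P2P Systems with Chunks

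**Arrivals.** The domain is $\mathbb R^2$ or a square torus. Peers arrive as a Poisson process of space-time intensity $\lambda$ and do not move.

**Chunks and stripes.** The file has $K$ chunks. They are divided into $m=\lceil\sqrt L\rceil$ *stripes* $\Sigma_1,\dots,\Sigma_m$ whose sizes differ by at most one. A peer arrives with no chunk and with an independent uniform label in $\{1,\dots,m\}$, called its stripe. It leaves as soon as it has all $K$ chunks.

**Overlay.** Two present peers are *linked* if one is among the $L$ nearest present peers of the other. In a sector of angle $\pi/3$ with apex at a peer, only the $L$ nearest peers can be linked to it. Hence all degrees are at most $6L$.

**Transfers.** Each direction of a link of length $r$ *rings* at rate $KC/(Fr)$. A chunk is *useful* if the sender has it and the receiver does not. At each ring, one useful chunk is transferred if there is one.

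**Chunk selection.** Fix $\sigma\in(0,1]$. At a ring, a *candidate* is drawn uniformly from the sender's stripe with probability $\sigma/2$, and from the receiver's stripe with probability $\sigma/2$. If a candidate is drawn and is useful, it is sent. Otherwise a *base policy* chooses among the useful chunks. The base policy is any randomized rule depending on the collections of the two endpoints and of their neighbors. Local rarest first is an example.

**Steady states.** A steady state is a process of locally finite configurations, indexed by $t\in\mathbb R$, with these transition rates (that is, it solves the martingale problem for bounded continuous local functions). Its law must be invariant under translations of space and time, and each peer must have finite arrival and departure times. Its mean latency is the mean sojourn time of a typical arrival.

Throughout the paper, $\sigma$ is fixed and $K=K(L)$ satisfies

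$$K\ge L^3,\qquad \log K=L^{o(1)}. \tag{2}$$

**Theorem 1 (Super-scalability without seeders).** *Assume (2) and let $L$ be large enough. For every base policy there is a number $M\in(0,\infty)$ such that, for all $\lambda,C,F>0$, the system in $\mathbb R^2$ has a steady state with mean latency $MW_f$. Moreover $M\to1$ as $L\to\infty$, uniformly over base policies.*

**Units.** Measure time in units of $(F/C)^{2/3}(\lambda L)^{-1/3}$ and length in units of $(CL^2/(\lambda F))^{1/3}$. The arrival intensity becomes $L$, a link rings at rate $K/(Lr)$, and $W_f$ becomes

$$w=(4\pi)^{-1/3}.$$

The overlay and the policy are unchanged. We use these units from now on.

**Theorem 2 (Finite swarms).** *Assume (2) and let $L$ be large enough. There are $\ell_L<\infty$ and $\varepsilon_L\to0$ with the following property. On every torus of side $\ell\ge\ell_L$ there is an initial configuration, in which each peer holds only its own stripe, such that for every base policy and every $t\in[\ell_L,e^\ell]$ the mean density of peers at time $t$ lies within a factor $1\pm\varepsilon_L$ of $Lw$.*

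For a fixed physical torus, $\ell$ is proportional to $\lambda^{1/3}$. We prove Theorem 2 in Sections IV–VII and deduce Theorem 1 in Section VIII.

**Table I. Notation for the proofs**

| Name | Definition | Role |
|---|---|---|
| $h$ | $\log K$ | slowly growing parameter |
| $b$ | $10^9$ | block side |
| $\rho$ | in $[h^{-200}/b,\,h^{-200}]$, with $\ell/\rho=3b^{k_*}$ for an integer $k_*\ge1$ | cell side |
| $\theta$ | $\rho h^{-3}$ | step length |
| $\bar n$ | $L\rho^2\theta$ | mean arrivals per cell and step |
| $q$ | $\lfloor\bar n/(10m)\rfloor$ | holders kept per stripe |
| $p$ | $m/(Lh^4)$ | token probability |

Every fixed power of $h$ is $L^{o(1)}$. The letter $c$ denotes positive constants that may change from line to line. All estimates hold for large $L$, uniformly in the torus, the base policy and the current state.

## IV. Passing the File On

### A. Steps and Clocks

Tile the torus by square *cells* of side $\rho$, identified with their centers. Each cell has four neighbors. *Step* $n$ is the time interval $[n\theta,(n+1)\theta)$, and it is divided into five equal *phases*.

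The peers present at the start of a step are its *initial peers*, and those arriving during it are its *newcomers*. Let $P$ be the union of the two sets. A pair is *secured* if its length is at most $12\rho$ and it is linked in the overlay formed on all of $P$. A secured pair is linked whenever both its members are present.

In each step, give every ordered secured pair its own Poisson clock, marked with the candidates. Drive all other links into a peer $y$ by a time change of a single unit-rate Poisson process $\Pi_y$.

Let $(x,y)$ be secured and let $i$ be a chunk in the stripe of $x$ or of $y$. Rings of $x\to y$ with candidate $i$ occur at rate at least $\sigma m/(48L\rho)$. By thinning, we obtain for each phase an event of probability exactly $p$, the *token* $(x\to y,i)$, which implies such a ring in that phase. Given the arrivals, all tokens are independent.

A random variable is *local at $v$* if it is a function of the state at the start of the step, the arrivals in the disc $B(v,50\rho)$, the clocks of the receivers in that disc, and auxiliary randomness reserved for $v$. Given the past, variables local at cells more than $100\rho$ apart are independent.

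### B. Healthy Cells

The *load* that a set of peers puts on a point $y$ is

$$\frac1L\sum_{z:\ 0<|z-y|\le\rho}\frac{\rho}{|z-y|}.$$

A cell $v$ is *healthy* if:

- **(H1)** the disc $B(v,6\rho)$ contains at most $L/2$ peers;
- **(H2)** for each $s$, the disc $B(v,\rho)$ contains $q$ peers of stripe $s$, each of which holds all of $\Sigma_s$, holds at most $K/2$ chunks, and has load at most $2h^2$ from the present peers.

At time $0$ we put $q$ peers of each stripe in each cell, on a square grid perturbed slightly to avoid ties. Each holds exactly its own stripe. Then all cells are healthy, and each disc $B(v,12\rho)$ contains fewer than $L/6$ peers.

A step is *assisted* for $v$ if $v$ or one of its neighbors is healthy at its start. Choose such a cell $u$ by a fixed rule, taking $u=v$ if possible. Call the $qm$ peers given by (H2) for $u$ the *veterans*. A point of $B(v,\rho)$ is *quiet* if the initial peers put load at most $h^2$ on it.

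The *schedule* lists the arrival times and stripes of the newcomers in $B(v,50\rho)$, and says which of them fall in $B(v,\rho)$. It is *good* if there are at most $10^4\bar n$ such newcomers and at least $2q$ of each stripe arrive in $B(v,\rho)$ during phase 1. The first $2q$ of each stripe to do so are the *recruits*. Given the schedule, their positions are independent and uniform in $B(v,\rho)$.

With a good schedule, $B(u,6\rho)$ contains at most $L$ points of $P$. Hence a peer in $B(u,2\rho)$ is secured with every peer within distance $4\rho$ of it.

A veteran is *fit* if the newcomers put load at most $1$ on it. A recruit is fit if this holds and its position is quiet. The step is *regular* for $v$ if the schedule is good and the following three local events occur.

- **(R1)** Each stripe has at least $q/2$ fit veterans and at least $q$ fit recruits.
- **(R2)** For each fit peer $y$, the rings of its incoming secured pairs and the points of $\Pi_y$ in $[0,6K\theta/\rho]$ number fewer than $K/2$ in total.
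- **(R3)** For each fit recruit $y$ and each chunk $i$ of its stripe, there are a fit veteran $x$ of that stripe and a fit recruit $y'\ne y$ with tokens $(x\to y',i)$ in phase 2 and $(y'\to y,i)$ in phase 3.

**Lemma 1.** *Consider an assisted step and condition on the past.*

*(a) On each radius of $B(v,\rho)$, the points that are not quiet have total length $O(\rho/h)$.*

*(b) The step is regular with probability at least $1-L^{-2/5}$. The same holds given any good schedule.*

*(c) Given a good schedule and a quiet position for one specified recruit, with probability at least $1/2$ the step is regular and that recruit is fit.*

*(d) In a regular step no fit peer leaves, and each fit recruit holds its stripe from the end of phase 3. At the end of the step $v$ satisfies (H2).*

*Proof.* (a) At most $L/2$ initial peers contribute to the load. Remove from the radius the points within $\rho/(Lh)$ of one of them. This removes length at most $\rho/h$. The integral of the load over the rest is $O(\rho h)$, and Markov's inequality applies.

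(b) The schedule is good except with probability $\exp(-L^c)$. Given a good schedule, the positions of the newcomers are independent, with densities at most $1/(\pi\rho^2)$. Fix a point $y\in B(u,2\rho)$. Some newcomer lies within $\rho/L$ of $y$ with probability $O(1/L)$. The load from the others has mean $O(\bar n/L)=o(1)$ and variance $O(h/L)$. Thus

$$\mathbb P(\text{the newcomers put load more than }1/2\text{ on }y)=O(h/L). \tag{3}$$

The same bound holds when $y$ is a recruit. By (a) and Chernoff's bound, each stripe has $3q/2$ quiet recruits except with probability $\exp(-L^c)$. By (3), Markov's inequality and a union bound over stripes, (R1) fails with probability $O(mh/L)$.

Now condition on arrivals satisfying (R1). The count in (R2) is Poisson with mean at most $(2h^2+13)K/h^3$, so (R2) fails with probability at most $e^{-cK}$.

For (R3), fix $y$ and $i$. Each fit recruit has a phase-2 token for $i$ from a suitable veteran with probability at least $pq/4=L^{-o(1)}$, independently. There are at least $qm=L^{1-o(1)}$ fit recruits, and each has the phase-3 token towards $y$ with probability $p=L^{-1/2-o(1)}$. So the failure probability for $(y,i)$ is $\exp(-L^{1/2-o(1)})$. By (2) we may sum over $y$ and $i$.

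(c) The specified recruit puts load more than $1/2$ only on peers within $2\rho/L$ of it. There are at most $2h^2$ veterans there, because its position is quiet. Any other given recruit is there with probability $O(L^{-2})$. The proof of (b) therefore still applies.

(d) A fit peer has at most $6L$ unsecured links at any time, all longer than $\rho$. By (R2) it receives fewer than $K/2$ chunks during the step, so it stays. The tokens in (R3) then deliver the stripes. Finally, a fit recruit has total load at most $h^2+1$. ∎

## V. Dissolving Crowds

Lemma 1 restores (H2) in one step. Restoring (H1) is harder, because a crowd just outside any disc that we choose may capture the links of the recruits. We handle this with layers that become thinner towards the boundary.

### A. Layers

For $j\ge0$ let $D_j$ be the open disc with center $v$ and radius $r_j=12\rho(1-2^{-j})$. Thus $D_0$ is empty and $D_1=B(v,6\rho)$. For $j\ge1$, *layer* $j$ is $D_j\setminus D_{j-1}$. It is *heavy* if it contains at least $L_j=\lceil L/(10j^2)\rceil$ initial peers.

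The *type* of a step for $v$ is the index of the first heavy layer, or $\infty$ if there is none. If the type exceeds $j$, then $D_j$ contains fewer than $L/6$ initial peers.

Let $X_z$ be the set of chunks that an initial peer $z$ lacks at the start of the step, and let $k_z=|X_z|$. The *gain* of $z$ is the number of chunks it receives in the step, divided by $k_z$. The gains of one peer over its whole life sum to at most $1+\frac12+\dots+\frac1K\le2h$.

Define

$$(R_j,\gamma_j)=\begin{cases}\big(D_{j+2},\ Lh^{-150}\big)&\text{if }2^j\le h^{20},\\[2pt] \big(D_{j+1}\setminus D_{j-1},\ \bar n\,h^{-5}j^{-2}2^{-j/2}\big)&\text{if }2^j>h^{20}.\end{cases}$$

### B. Progress in One Step

**Lemma 2.** *In an assisted step of type $j<\infty$ there is a variable $S\ge0$, local at $v$, which is at most the total gain of the initial peers of $R_j$. Given the past, it satisfies $\mathbb ES\ge\gamma_j$ and $\mathbb ES^2\le8L\,\mathbb ES$.*

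*Proof.* Put $S=0$ if the schedule is not good, and condition on a good schedule.

For $y\in B(v,\rho)$ let $O_y=B(y,\,r_{j+1}-|y-v|)$, which lies in $D_{j+1}$. Let $Z(y)$ consist of the $L_j$ initial peers of $O_y\setminus D_{j-1}$ nearest to $y$, or of all of them if there are fewer. A recruit at $y$ is secured with each $z\in Z(y)$, since at most $L/6+L_j+10^4\bar n<L$ points of $P$ are closer to $y$ than $z$ is.

Let $z\in D_j$, and let $\varphi$ be the angle between $y-v$ and $z-v$. If $|z-v|\ge2\rho$, the law of cosines gives

$$|y-z|+|y-v|\le|z-v|+\rho\varphi^2.$$

If $|z-v|<2\rho$, the left side is at most $4\rho$. In both cases $z\in O_y$ whenever $|\varphi|\le2^{-j/2}$. Apply this to $L_j$ peers of layer $j$ and use Lemma 1(a). For $y$ uniform in $B(v,\rho)$ we obtain

$$\mathbb E\big[\,|Z(y)|\,;\ y\text{ quiet}\,\big]\ge cL_j2^{-j/2}. \tag{4}$$

**Thin layers ($2^j>h^{20}$).** Here direct uploads suffice. Give value $1/k_z$ to each phase-4 token $(y\to z,i)$ for which $y$ is a recruit at a quiet position, $z\in Z(y)$, and $i\in X_z$ is in the stripe of $y$. Let $S'$ be the total value.

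The contributions of the recruits are independent and each is at most $L$. Since the stripes partition each $X_z$,

$$\mathbb ES'=2qp\,\mathbb E\big[|Z(y)|;\ y\text{ quiet}\big]\le L,\qquad \mathbb ES'^2\le2L\,\mathbb ES'.$$

Define $S$ in the same way, but use only fit recruits, count each pair $(z,i)$ at most once, and put $S=0$ unless the step is regular. Then $S\le S'$. By Lemma 1(d), $S$ is at most the gain in $R_j$.

The peers $z$ lie outside $D_1$, so given the arrivals these tokens are independent of regularity. Among $N\le2q$ possible tokens, at least one occurs with probability at least $Np/2$. With Lemma 1(c), this gives $\mathbb ES\ge\mathbb ES'/4$. The second-moment bound follows. The bound on the mean follows from (4) and $qpL\ge c\bar nh^{-4}$.

**Thick layers ($2^j\le h^{20}$).** Here we let the crowd relay the chunks. Put $\nu=\lfloor Lh^{-52}\rfloor$. Call $y$ *well placed* if it is quiet and $|Z(y)|\ge Lh^{-11}$. By (4) and $|Z(y)|\le L_j$, this has probability $\varpi\ge ch^{-10}$.

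If $y$ is well placed, some square of diameter $\rho h^{-20}$ contains $2\nu+1$ members of $Z(y)$. Let $Z^*(y)$ consist of $\nu$ of them. For $z\in Z^*(y)$, the $2\nu$ initial peers nearest to $z$ lie in $D_{j+2}$ and are secured with $z$.

Call $z$ *easy* if $k_z\le2L^{3/2}$, or if at least $\nu$ of these $2\nu$ peers lack at most $L^{3/2}$ chunks. Otherwise call $z$ a *relay*, and fix a set $A(z)$ of $\nu$ of these peers that each lack more than $L^{3/2}$ chunks.

Let $y_s$ be the first recruit of stripe $s$. If it is well placed, choose for each $i\in\Sigma_s$ a peer $z(i)$ uniformly among those $z\in Z^*(y_s)$ that have a phase-4 token $(y_s\to z,i)$. If there is none, choose uniformly in $Z^*(y_s)$. Given the positions, the $z(i)$ are independent and uniform. Set

$$\Xi_s=\sum_{\substack{z\in Z^*(y_s)\\ z\text{ easy}}}\frac{|X_z\cap\Sigma_s|}{k_z}\ +\sum_{\substack{i\in\Sigma_s\\ z(i)\text{ relay}}}\ \sum_{z'\in A(z(i))}\frac{\mathbf 1\{i\in X_{z'}\}}{k_{z'}},$$

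and set $\Xi_s=0$ if $y_s$ is not well placed. The $\Xi_s$ are independent. Let $\Xi$ be their sum.

For each well placed $y$ we have $\sum_s\mathbb E[\Xi_s\mid y_s=y]=\nu$, so $\mathbb E\Xi=\nu\varpi$. Given $y_s$, the mean of $\Xi_s$ is at most $\nu$ and its variance is at most $\nu$ times its mean. Hence $\operatorname{Var}\Xi\le2\nu\,\mathbb E\Xi$. The Paley–Zygmund inequality gives

$$\mathbb P(\Xi\ge\nu\varpi/2)\ge\varpi/12.$$

Let $J(z)=\{i:z(i)=z\}$. These sets are disjoint. By Lemma 1, (3) and Chernoff's bound, the following all hold with probability $1-L^{-c}$:

1. The step is regular, every well placed $y_s$ is fit, and every $z(i)$ has its token.
2. For every relay $z$ and $z'\in A(z)$, we have $|J(z)\cap X_{z'}|\le2k_{z'}/\nu$. (Each chunk belongs to $J(z)$ with probability at most $1/\nu$, and $k_{z'}/\nu\ge\sqrt L$.)
3. Each secured pair used above rings at least $K/(Lh^4)$ times in each direction during phase 5.

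Let $\mathcal E$ be the local event that 1–3 hold and $\Xi\ge\nu\varpi/2$. It has probability at least $ch^{-10}$. Put $\kappa=\nu/(2Lh^4)$. We claim that on $\mathcal E$ the gain in $D_{j+2}$ is at least $\kappa\nu\varpi/16$. A departing peer has gain $1$, so we may assume that fewer than $\nu\varpi/8$ initial peers of $D_{j+2}$ leave.

*Each easy peer gains at least $\kappa$ times its contribution to the first sums.* That contribution is at most $1$. If $k_z\le2L^{3/2}$, the link $y_s\to z$ rings more than $k_z$ times in phase 5. It is then useless at some ring, or $z$ has left, so $z$ has obtained all of $\Sigma_s$. Otherwise at least $\nu/2$ neighbors that lack at most $L^{3/2}$ chunks stay throughout the step. Each is useful to $z$ until the gain of $z$ reaches $1/2$. So $z$ either has gain at least $1/2$ or receives at least $(\nu/2)K/(Lh^4)=\kappa K$ chunks.

*The relays that stay produce gain at least $\kappa/2$ times their contribution.* Such a relay $z$ holds $J(z)$ throughout phase 5. Let $z'\in A(z)$. Either $z'$ obtains all of $J(z)\cap X_{z'}$, or the link $z\to z'$ is useful throughout phase 5. In the second case the link delivers at least $K/(Lh^4)\ge\kappa|J(z)\cap X_{z'}|$ chunks, by 2 and 3. For fixed $z'$, no chunk is counted twice within either case. So $z'$ receives at least $\frac\kappa2\sum_z|J(z)\cap X_{z'}|$ chunks, where the sum is over the staying relays $z$ with $z'\in A(z)$.

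By 2, each relay that leaves contributes at most $2$ to $\Xi$. Averaging the two lower bounds, the total gain is at least $\frac\kappa4(\Xi-\nu\varpi/4)$. This proves the claim.

Take $S=(\kappa\nu\varpi/16)\mathbf 1_{\mathcal E}$. Then $S\le L$ and $\mathbb ES\ge cLh^{-128}$. ∎

### C. Faults

Put $t_j=h^{400}2^{100j}$ and $x_{j,t}=\gamma_jt/(j^2h^2)$. For $t\ge t_j$ we have

$$x_{j,t}\ge L\sqrt t,\qquad L\theta\,|R_j|\,(2^{200}t+1)\le x_{j,t}/4. \tag{5}$$

Both follow from $\bar n\asymp Lh^{-603}$. For thin layers, the second also uses $|R_j|=O(\rho^22^{-j})$ and $2^{j/2}j^{-4}\ge h^8$.

The following events are the *faults located at* $(v,n)$. Each refers to a window of steps ending with step $n$, truncated at step $0$ if necessary. The *length* of a fault is the number of steps in its window. In (F2) and (F3), $j\ge1$ and $t\ge t_j$ are integers.

- **(F1)** Step $n$ is assisted but not regular. Weight $L^{-2/5}$.
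- **(F2)** At least $t/(4j^2)$ of the last $t$ steps are assisted and of type $j$, and their variables $S$ sum to less than $\gamma_jt/(16j^2)$. Weight $e^{-\sqrt t}$.
- **(F3)** More than $x_{j,t}$ peers arrive in $R_j$ during the last $2^{200}t+1$ steps. Weight $e^{-\sqrt t}$.
- **(F4)** More than $L/3$ peers arrive in $D_1$ during the last $\lceil t_1\rceil$ steps. Weight $e^{-L/4}$.

Two faults are *separated* if their windows are disjoint or their cells are more than $100\rho$ apart.

**Lemma 3.** *The probability that all members of a pairwise separated family of faults occur is at most the product of their weights. For $l\ge1$, the faults located at $(v,n)$ with length at least $l$ have total weight at most $L^{-1/3}\exp(-l^{1/4})$.*

*Proof.* We bound the indicator of each fault by its weight times a product of nonnegative local factors, one for each step of its window. Each factor will have conditional mean at most $1$ given the past.

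For (F1), use Lemma 1(b). For (F2), Lemma 2 and $e^{-x}\le1-x+x^2/2$ give $\mathbb Ee^{-S/(8L)}\le e^{-\gamma_j/(16L)}$. Use the factor $\exp\big((\gamma_j/2-S)/(8L)\big)$ in assisted steps of type $j$, and $1$ in the others. On the fault, the product is at least $\exp(\gamma_jt/(128j^2L))$, which exceeds $e^{\sqrt t}$ by (5).

For (F3) and (F4), use $\exp(N-(e-1)\mathbb EN)$, where $N$ is the number of relevant arrivals in the step. The required bounds follow from (5) and from $t_1\bar n=o(L)$.

In a separated family, the factors belonging to one step are conditionally independent. Conditioning step by step proves the first claim. The second follows by summing the weights. A fault (F2) or (F3) of length at least $l$ has $t\ge\max(h^{400},2^{-201}l)$ and $j\le t$. ∎

### D. A Queue That Certifies Health

Let $N_v$ be the set of $n$ such that some fault located at $(v,n)$ occurs. Define integers $Q_v(n)$, starting from $Q_v(0)=0$. Step $n$ is a *down step* for $v$ if $n\notin N_v$ and $Q_u(n)=0$ for $u=v$ or for some neighbor $u$. In a down step put $Q_v(n+1)=\max(Q_v(n)-1,0)$. In any other step put $Q_v(n+1)=Q_v(n)+1$.

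**Lemma 4.** *If $Q_v(n)=0$, then $v$ is healthy at time $n\theta$. Moreover, for each $t\le n$, at least half of the steps $n-t,\dots,n-1$ are assisted for $v$.*

*Proof.* We use induction on $n$, the case $n=0$ being clear. By the induction hypothesis, earlier down steps are assisted. Since $Q_v(n)=0$, down steps make up at least half of every window ending with step $n-1$. This is the second claim. In particular, step $n-1$ is assisted and no fault located at $(v,n-1)$ occurs. Lemma 1(d) gives (H2).

For (H1), let $a_j\le n$ be the number of consecutive steps, counted backwards from step $n-1$, whose type is at most $j$. At the start of step $\max(n-a_j-1,0)$, the disc $D_j$ holds fewer than $L/6$ peers. If $a_1<t_1$, the absence of (F4) gives (H1).

Suppose that $a_1\ge t_1$. Choose $J$ to maximize $a_J/t_J$, and put $t=a_J$. Then $t\ge t_J$ and $a_{J+2}\le2^{200}t$. At least $t/2$ of the last $t$ steps are assisted, and all of them have type at most $J$. Since $\sum_j1/(4j^2)<1/2$, there is $j\le J$ such that at least $t/(4j^2)$ of them are assisted and of type $j$. By the absence of (F2), the total gain in $R_j$ over the last $t$ steps is at least $\gamma_jt/(16j^2)$.

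On the other hand, $R_j\subset D_{J+2}$. By the absence of (F3), at most $L/6+x_{j,t}\le2x_{j,t}$ peers are ever present in $R_j$ during these steps. Their total gain is at most $4hx_{j,t}=4\gamma_jt/(j^2h)$. For large $h$ this is a contradiction. ∎

## VI. From Local Repair to Global Stability

### A. Coarse Graining

A *run* of a subset of $\{0,1,2,\dots\}$ is a maximal interval contained in it. A *$\Gamma$-system* on a discrete torus assigns to each site $v$ a set $B_v$ of *bad* times and a set $N_v$ of *noise* times, such that:

- **(A1)** every run of $B_v$ starts at a point of $N_v$;
- **(A2)** for every initial segment $I$ of a run of $B_v$ and every neighbor $u$ of $v$,
$$|I|\le\Gamma\,\big(|B_u\cap I|+|N_v\cap I|\big).$$

The sets $N_v$ of Section V and $B_v=N_v\cup\{n:Q_v(n)>0\}$ form a $\Gamma$-system for every $\Gamma\ge2$. Indeed, $Q_v=0$ at the start of a run, which gives (A1). Within a run every down step decreases $Q_v$, so at most half of the steps of $I$ are down steps. Each of the other steps lies in $N_v\cup B_u$.

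Now take any $\Gamma$-system with integer $\Gamma\ge2$, and group its sites into $b\times b$ blocks. For a block $V$ put

$$\bar B_V=\bigcup_{v\in V}B_v,\qquad n_V(I)=\sum_{v\in V}|N_v\cap I|.$$

Let $\Gamma'=\Gamma^{3b}$, $T=\Gamma'^2$ and $\Delta_i=[iT,(i+1)T)$, with $\Delta_{-1}=\emptyset$. Define

$$B'_V=\{i\ge0:\Delta_i\subset\bar B_V\},$$

$$N'_V=\{i\ge0:n_U(\Delta_{i-1}\cup\Delta_i)\ge b^2\text{ for }U=V\text{ or some neighbor }U\}.$$

**Lemma 5.** *The sets $(B'_V,N'_V)$ form a $\Gamma'$-system.*

*Proof.* Put $G=b^2\Gamma^{2b}$ and $\Lambda=b^2G$. Then $\Gamma'\ge8\Lambda$ and $T\ge4\Lambda^2$.

Let $I$ be an initial segment of a run of $\bar B_V$. For $v\in V$, the set $B_v\cap I$ is a union of initial segments of runs of $B_v$. Hence $|B_v\cap I|\le\Gamma(|B_{v'}\cap I|+|N_v\cap I|)$ for each neighbor $v'$ of $v$. Let $u$ be a site in $V$ or adjacent to $V$. Iterate this inequality along a shortest path through $V$ from $v$ to $u$, and sum over $v$. This gives

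$$|I|\le G\,\big(|B_u\cap I|+n_V(I)\big). \tag{6}$$

If $n_V(I)<b^2$, some $u\in V$ has no noise in $I$, and (A1) gives $B_u\cap I=\emptyset$. Therefore

$$n_V(I)<b^2\quad\Longrightarrow\quad|I|<\Lambda. \tag{7}$$

Let $I'=[k,k+t)$ be an initial segment of a run of $B'_V$. The run of $\bar B_V$ containing $\Delta_k$ starts in $\Delta_{k-1}\cup\Delta_k$. By (7), $k\in N'_V$. This proves (A1).

Let $U$ be a neighbor of $V$ and put $Y=|B'_U\cap I'|+|N'_V\cap I'|$. By (6),

$$tT\le G\sum_{i=k-1}^{k+t-1}\big(|\bar B_U\cap\Delta_i|+n_V(\Delta_i)\big).$$

Each term of the sum is at most $2b^2T$. All but at most $2Y$ of the indices satisfy $i>k$, $i\notin N'_V$ and $i-1,i\notin B'_U$. For such an index, every run of $\bar B_U$ that meets $\Delta_i$ starts at a noise point in $\Delta_{i-1}\cup\Delta_i$. There are fewer than $b^2$ such runs. By (7), each has fewer than $\Lambda$ points up to the end of $\Delta_i$. The term is then at most $2b^2\Lambda$.

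Thus $tT\le2\Lambda^2t+4\Lambda TY$, which gives $t\le8\Lambda Y\le\Gamma'Y$. ∎

Dimension two matters here. The repair factor is raised to a power of order $b$, whereas a new noise point requires $b^2$ old ones.

### B. Long Failures Are Rare

Start with $\Gamma_0=\lfloor L^{1/(1200b^2)}\rfloor$ and apply Lemma 5 $k_*$ times. At level $k$ we have $\Gamma_k=\Gamma_0^{(3b)^k}$. A site is a square of $b^k\times b^k$ cells, and a time unit consists of $T_k=\prod_{i=1}^k\Gamma_i^2\le\Gamma_k^3$ steps. Since $\ell\le3b^{k_*}$ and $\theta\ge1/\Gamma_0$, we have $T_{k_*}\theta\ge2e^\ell$.

Let $\tau_v(n)=n-\max\{n'\le n:Q_v(n')=0\}$.

**Proposition 1.** *For all cells $v$, all $n<T_{k_*}$ and all $t\ge1$,*

$$\mathbb P(n\in B_v)\le L^{-c},\qquad\mathbb P(\tau_v(n)\ge t)\le(2/t)^{10}.$$

*Proof.* The *zone* of a level-$k$ point $\xi=(V,i)$ consists of the pairs $(v,n)$ with $v$ within $2b^k$ cells of $V$ in each coordinate and $(i-2)T_k\le n<(i+1)T_k$. It has at most $\Gamma_k^4$ elements. By induction, whether $\xi$ is noise is an increasing function of the faults located in its zone. Let $E_\xi$ be the event that $\xi$ is noise when only faults of length at most $T_k$ are counted.

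We show by induction that $E_\xi$ has a *cover of cost at most* $\Gamma_k^{-100b}$. A cover is a collection of separated families of faults, all located in the zone and of length at most $T_k$, such that on $E_\xi$ all the faults of some family occur. Its cost is the sum, over the families, of the product of the weights. By Lemma 3, the cost bounds $\mathbb P(E_\xi)$. At level $0$ the cost is at most $L^{-1/3}\le\Gamma_0^{-400b^2}$.

Let $\xi$ have level $k+1$. On $E_\xi$ one of two things happens. Either a fault with length in $(T_k,T_{k+1}]$ occurs in the zone, or $E_{\xi'}$ holds for $b^2$ of the $10b^2\Gamma_{k+1}^2$ level-$k$ points $\xi'$ on which $\xi$ depends.

In the second case, since $b^2/221^3\ge12b$, we can select $12b$ of these points so that any two differ by more than $110$ in some coordinate. Families from their covers are mutually separated. We therefore obtain a cover of cost at most

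$$\big(10b^2\,\Gamma_{k+1}^2\,\Gamma_k^{-100b}\big)^{12b}+\Gamma_{k+1}^4L^{-1/3}\exp(-T_k^{1/4}).$$

The first term is at most $\Gamma_{k+1}^{-200b}$. The second is at most $\frac12\Gamma_{k+1}^{-100b}$. For $k=0$ this follows from the choice of $\Gamma_0$, and for $k\ge1$ from $T_k\ge\Gamma_k^2$. This completes the induction.

Adding the faults longer than $T_k$, we find that a level-$k$ point is noise with probability at most $2\Gamma_k^{-100b}$.

Let $\delta_k$ be the largest probability that a level-$k$ point within the first $T_{k_*}$ steps is bad. At level $k_*$ only time $0$ is concerned, so (A1) gives $\delta_{k_*}\le2\Gamma_{k_*}^{-100b}$. At a lower level, the run containing a bad point either began within the last $2\Gamma_{k+1}^2$ time units or covers the whole preceding level-$(k+1)$ time unit. Hence

$$\delta_k\le4\Gamma_{k+1}^2\Gamma_k^{-100b}+\delta_{k+1},$$

and so $\delta_k\le\Gamma_k^{-90b}$. The case $k=0$ is the first claim.

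If $\tau_v(n)\ge2T_k$, a specified level-$k$ point is bad. For $2T_k\le t<2T_{k+1}$ this has probability at most $\Gamma_k^{-90b}\le T_{k+1}^{-10}\le(2/t)^{10}$. ∎

Let $\Phi_t(v)$ be the number of peers in cell $v$ at a time $t$ in step $n<T_{k_*}$. By Lemma 4, it is at most $L/2$ plus the arrivals in that cell during the last $\tau_v(n)+1$ steps. Summing over the values of $\tau_v(n)$ and using the Cauchy–Schwarz inequality gives

$$\mathbb E\,\Phi_t(v)^2=O(L^2). \tag{8}$$

## VII. The Fluid Limit

Put $H=h^{2000}$ and $\ell_L=10H$. Fix a cell $v$ and a time $t_0\in[\ell_L,e^\ell]$.

**Proposition 2.** *With probability at least $1-L^{-c}$, we have $\Phi_{t_0}(v)=L\rho^2(w+o(1))$, where the $o(1)$ term has a deterministic bound.*

By (8) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(L\rho^2)$ to the mean. Proposition 2 therefore implies Theorem 2. The rest of this section proves it.

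### A. Almost All Links Are Useful

The *box* is $B(v,H)\times[t_0-H,t_0]$. It meets $L^{o(1)}$ pairs of a cell and a step. By Proposition 1 and Lemma 4, with probability $1-L^{-c}$ every such cell is healthy and every such step is regular for it. Call this event $\Omega$.

On $\Omega$, each peer in the box is at all times linked to $q/2$ fit veterans of each stripe. It therefore obtains each missing chunk at rate at least $q\sigma m/(96L\rho)\ge h^{-404}$.

Let $\mu_z(t)$ be the sum of $1/(Lr)$ over the useful links into $z$, where $r$ is the length of the link. Thus $z$ receives chunks at rate $K\mu_z(t)$. Put $\eta=L^{-1/10}$ and $a_*=h^{406}$. An arrival $z$ in the box is *normal* if the sum of $1/(L|x-z|)$ over the other arrivals $x$ in the box within distance $\eta$ is at most $\eta^{1/2}$.

**Lemma 6.** *With probability $1-L^{-c}$, the event $\Omega$ and all of the following hold in the box.*

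*(a) The number of arrivals in $E\times I$ is $L(|E||I|\pm L^{-1/3})$, for every time interval $I$ and every $E$ that is a cell, a disc, a circular sector, or a disc minus a sector contained in it.*

*(b) All but $L\eta^{1/4}$ arrivals are normal.*

*(c) After time $t_0-H+a_*$, all peers have age at most $a_*$.*

*(d) After that time, at most $L^{1+o(1)}\eta$ present peers have nothing useful for a given peer that lacks at least $L$ chunks.*

*(e) No arrival $z$ leaves before $\int\mu_z\,dt$ reaches $1-\eta$, or is still present when it reaches $1+\eta$. No arrival spends more than time $\eta$ lacking fewer than $L$ chunks.*

*Proof.* For (a), apply Chernoff's bound to polynomially many inner and outer approximations of the sets. For (b), the sum that defines normality has mean $L^{o(1)}\eta$, and we apply Markov's inequality twice.

For the rest, condition on the state at time $t_0-H$ and on all arrivals. On $\Omega$ and (a), fewer than $L^2$ peers are involved. Recall that a counting process is a unit-rate Poisson process evaluated at its compensator.

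The probability that $\Omega$ holds and a given peer lacks a given chunk for time $a_*$ in the box is at most $e^{-h^2}$. A union bound gives (c).

For (d), fix a set $X$ of $L$ chunks and a set of $\lceil L\eta\rceil$ arrivals before time $t_0-\eta$. The probability that $\Omega$ holds and none of them receives a chunk of $X$ by age $\eta$ is at most $\exp(-h^{-404}L^2\eta^2)$. There are only $\exp(L^{1+o(1)})$ choices of the two sets. So, simultaneously for every $X$, all but $L\eta$ of the present peers older than $\eta$ hold a chunk of $X$. By (a), only $L^{1+o(1)}\eta$ peers are younger.

The first part of (e) is Poisson concentration. For the second, a peer on $\Omega$ always has a useful link of rate at least $K/(12L\rho)\ge L^2$. ∎

### B. A Contraction

The rest of the argument is deterministic and takes place on the event of Lemma 6. We consider sub-boxes $B(v,H')\times[t_0-H',t_0]$ with $H'\le H/2$.

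Say that the *bracket* $[\alpha,\beta]$ holds in a sub-box if, at each of its times, every present peer has age at most $\beta$ and every normal peer that arrived less than $\alpha$ ago is present. We only use $\alpha\le w\le\beta\le h^{1000}$. Put $\varepsilon=L^{-1/50}$. By (a) and (b), for the sets $E$ of (a) inside the sub-box, the number $n_E$ of present peers satisfies

$$\alpha|E|-\varepsilon\le n_E/L\le\beta|E|+L^{-1/3}. \tag{9}$$

We will use the identities

$$\frac1{r_0}=\int_{r_0}^\infty\frac{dr}{r^2},\qquad\int_0^\infty\min(d,\pi\beta r^2)\,\frac{dr}{r^2}=2\sqrt{\pi\beta d}. \tag{10}$$

In what follows, $z$ is a peer at distance at least $h^{1000}$ from the spatial boundary of the sub-box.

**Upper bound on the rate.** Suppose that $z$ is normal and has degree at most $dL$, with $1\le d\le h^{1000}$. Links shorter than $\eta$ contribute at most $\eta^{1/2}$ to $\mu_z$. For the others use (9) and (10). This gives

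$$\mu_z\le2\sqrt{\pi\beta d}+\eta^{1/2}+L^{-1/3}/\eta. \tag{11}$$

By (c), the bracket $[0,a_*]$ holds. Taking $d=6$ and using (e), we obtain the starting bracket $[1/(10\sqrt{a_*}),\,a_*]$ in a smaller sub-box. From now on $\alpha\ge h^{-1000}$ and $\beta/\alpha\le h^{1000}$.

**Upper bound on the degree.** All links of $z$ are shorter than $2\alpha^{-1/2}$. Otherwise the disc that witnesses the link would contain a disc of radius $\alpha^{-1/2}$ inside the sub-box, which holds more than $L+1$ peers by (9).

Divide the plane around $z$ into six sectors of angle $\pi/3$. In one of them let $x$ be the farthest neighbor of $z$, at distance $r$, and let $E$ be the part of the sector within distance $r$ of $z$. The closed discs of radius $r$ around $x$ and around $z$ both contain $E$, and both have area $6|E|$. One of them holds at most $L+1$ peers. By (9),

$$n_E/L+5\alpha|E|\le1+2\varepsilon,\qquad n_E/L\le\beta|E|+\varepsilon.$$

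Hence $n_E/L\le(1+7\varepsilon)/(1+5\alpha/\beta)$. Sum over the six sectors and use $(1+5u)/6\ge u^{5/6}$. We may therefore take

$$d=(1+7\varepsilon)(\beta/\alpha)^{5/6}. \tag{12}$$

**Lower bound on the rate.** Suppose that $z$ lacks at least $L$ chunks. By (9) and (d), it has at least $L(\min(1,\pi\alpha r^2)-2\varepsilon)$ useful links of length at most $r$. Integrating over $r\ge\sqrt\varepsilon$ gives

$$\mu_z\ge2\sqrt{\pi\alpha}-O(\sqrt\varepsilon). \tag{13}$$

**Iteration.** Reduce $H'$ by $h^{1000}$. By (c), the whole past life of a peer in the new sub-box lies in the old one. By (e) and (11)–(13), a new bracket holds there, with

$$\beta'=\frac{e^{\zeta}}{2\sqrt{\pi\alpha}},\qquad\alpha'=\frac{e^{-\zeta}}{2\sqrt{\pi\beta}}\Big(\frac\alpha\beta\Big)^{5/12},\qquad\zeta=L^{-1/200}.$$

Put $x=\log(\beta/w)$ and $y=\log(w/\alpha)$. Since $w=1/(2\sqrt{\pi w})$, the recursion reads

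$$x'=\frac y2+\zeta,\qquad y'=\frac x2+\frac5{12}(x+y)+\zeta.$$

Both coordinates stay nonnegative, and $x'+y'=\frac{11}{12}(x+y)+2\zeta$. Initially $x+y\le610\log h$, so our assumptions on $\alpha$ and $\beta$ persist.

After $h$ iterations we have $x+y=o(1)$, and the sub-box still contains the cell $v$ at time $t_0$. Applying (9) to that cell proves Proposition 2, and with it Theorem 2. ∎

## VIII. The Steady State

We now prove Theorem 1. Fix a large $L$ and a base policy, and let $\ell\to\infty$.

**Ages are tight.** In a step assisted for $v$, a given initial peer of cell $v$ receives a chunk with conditional probability at least $1/2$. To see this, pick one of its missing chunks. It suffices that the step is regular and that the links from all veterans of that chunk's stripe ring.

Suppose that a peer of cell $v$ is present in step $n<T_{k_*}$ and arrived $a$ steps earlier. If $\tau_v(n)\le a/2$, Lemma 4 shows that it has lived through at least $a/4-1$ assisted steps. It has received fewer than $K$ chunks in them, an event whose probability is exponentially small in $a$. Sum over the peers and use Proposition 1. The largest age in a cell is then tight, uniformly in $\ell$, $v$ and $n<T_{k_*}$.

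**The limit.** Move the origin to a uniform point of the torus and a uniform time in $[\ell_L,e^\ell]$. Encode each peer by its position, arrival time, stripe and $K$ reception times. Tightness of ages prevents arrival and reception times from escaping to infinity. These point processes are therefore tight.

Pass to a subsequence and use Skorokhod's representation, including among the variables the largest ages in a countable family of windows. Then, almost surely, the finite lists of peers present in bounded space-time windows converge.

The limit is invariant under translations of space and time. Its arrivals are Poisson, so its positions are distinct and its distances have no ties. Each of its peers has finite arrival and departure times. By (8) and Theorem 2, its density lies within a factor $1\pm\varepsilon_L$ of $Lw$.

**The limit has the prescribed rates.** A stationary point process is almost surely either empty or infinite in every open cone, because a cone contains arbitrarily large discs. By the sector property of the overlay, at a fixed time the neighbors of each peer, and their neighbors, are thus determined within a bounded region.

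Since there are no ties, these neighbors eventually agree with those in the approximating systems. The transition rates therefore converge at almost every time. In a bounded window the distances between peers stay bounded away from zero, so the integrated rates converge too.

Let $g$ be a bounded continuous function of the configuration in a bounded region. The number of transitions in that region during a bounded time interval is at most $K+1$ times the number of peers involved. By (8), it has a bounded second moment, and hence so does its compensator. The martingales obtained by compensating $g$ are thus uniformly integrable, and the martingale identities pass to the limit. So the limit is a steady state.

**Latency.** By Little's law, the mean latency is the density divided by $L$. It equals $Mw$ with $|M-1|\le\varepsilon_L$. In our units the model does not involve $\lambda$, $C$ or $F$. Changing the units back therefore turns this one process into a steady state for every $(\lambda,C,F)$, with mean latency $MW_f$ and the same $M$. ∎

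## IX. Conclusion

In the plane, a file can be kept alive forever by peers that arrive empty, transmit whenever they can, and leave on completion. On the nearest-neighbor overlay they do so with mean latency

$$W=M\Big(\frac F{2C}\Big)^{2/3}(\pi\lambda L)^{-1/3},\qquad M\to1\ \text{ as }L\to\infty,$$

at every load.

The result has the following limits.

1. The degree must be large, the number of chunks must satisfy (2), and transfer times are exponential. The degree that the proof requires is far beyond practical values.
2. The randomized fraction $\sigma$ may be arbitrarily small but must be positive. Unmodified rarest first is not covered.
3. We construct one steady state and do not prove uniqueness. It cannot attract every initial state, since a chunk that is absent everywhere never returns.
4. Links are the only bottleneck in the model. Access and backbone capacities, which are discussed in [1], must be able to carry the resulting traffic.

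## References

[1] F. Baccelli, F. Mathieu, I. Norros and R. Varloot, "Can P2P networks be super-scalable?" IEEE INFOCOM, 2013. arXiv:1304.6489.

[2] F. Baccelli, F. Mathieu and I. Norros, "On spatial point processes with uniform births and deaths by random connection." arXiv:1408.6888.

[3] B. Hajek and J. Zhu, "The missing piece syndrome in peer-to-peer communication." arXiv:1002.3493.

[4] I. Norros, H. Reittu and T. Eirola, "On the stability of two-chunk file-sharing systems," *Queueing Systems*, vol. 67, 2011.

[5] L. Massoulié and M. Vojnović, "Coupon replication systems," *IEEE/ACM Transactions on Networking*, vol. 16, 2008.

[6] J. Zhu and B. Hajek, "Stability of a peer-to-peer communication system." arXiv:1110.2753.

[7] B. Oğuz, V. Anantharam and I. Norros, "Stable, scalable, decentralized P2P file sharing with non-altruistic peers." arXiv:1107.3166.

[8] O. Bilgen and A. B. Wagner, "A new stable peer-to-peer protocol with non-persistent peers." arXiv:1708.09087.

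[9] V. Reddyvari, P. Parag and S. Shakkottai, "Mode-suppression: a simple and provably stable chunk-sharing algorithm for P2P networks," IEEE INFOCOM, 2018.

[10] N. Khan, M. Moharrami and V. Subramanian, "Rarest-first with probabilistic-mode-suppression." arXiv:2211.00213.

[11] D. S. Menasché, A. A. A. Rocha, E. A. de Souza e Silva, R. M. Leão, D. Towsley and A. Venkataramani, "Estimating self-sustainability in peer-to-peer swarming systems." arXiv:1004.0395.

[12] M. Castro, P. Druschel, A.-M. Kermarrec, A. Nandi, A. Rowstron and A. Singh, "SplitStream: high-bandwidth multicast in cooperative environments," ACM SOSP, 2003.

[13] J. Li, P. A. Chou and C. Zhang, "Mutualcast: an efficient mechanism for content distribution in a peer-to-peer (P2P) network," Microsoft Research technical report, 2004.

[14] P. Gács, "Reliable cellular automata with self-organization." arXiv:math/0003117.
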